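# Lipschitz Well-posedness of Best Approximation and Hilbert Structure of Fréchet Smooth Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Banach space with a Fréchet differentiable norm. Suppose that, for every nonempty closed set $S\ne X$, best approximation from $S$ is Lipschitz approximately well-posed at one point outside $S$ at least. We prove that $X$ is isomorphic to a Hilbert space. If the Lipschitz rate is replaced by any fixed modulus, then $X$ is superreflexive. Both statements have converses up to renorming. For infinite-dimensional $L^s$ with its usual norm, $1<s<\infty$, $s\neq2$, the best Hölder exponent that every closed set attains at some outside point is $\min\{s,2\}/\max\{s,2\}$.

## 1. Best approximation problem

Let $X$ be a real Banach space. We write $B_X$ for its closed unit ball and $B_r(p)$ for the open ball with centre $p$ and radius $r$. For a nonempty closed set $S\subset X$ consider

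$$\mathcal P_S:\qquad \text{minimize } \|p-x\| \text{ over } x\in S \text{ with parameter } p\in X .$$

The optimal value $d_S(p)$ is the infimal convolution of the indicator function $\psi_S$ and the norm. Replacing the norm by $\|\cdot\|^2/(2\lambda)$ changes neither solutions nor minimizing sequences. So the results below also apply to the problem defining the Moreau envelope of $\psi_S$.

## 2. Well-posedness

By theorems of Stechkin [3], Lau [4] and Konyagin [5], $\mathcal P_S$ is Tykhonov well-posed on a dense set, for every $S$, exactly when $X$ is reflexive, strictly convex and has the Kadec property (see also [6]).

The subdifferential calculus of Ivanov [1] and Ivanov and Thibault [2] uses a quantitative notion. Suppose that $\mathcal P_S$ has a unique solution $x_0$ at $p_0$, and put

$$\Delta(p)=\inf\Big\{\liminf_{k\to\infty}\|x_k-x_0\|:\ \{x_k\}\subset S,\ \|p-x_k\|\to d_S(p)\Big\}.$$

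A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\ge t$ and $\omega(0)=\omega(0+)=0$. We say that $\mathcal P_S$ is *$\omega$-approximately well-posed* ($\omega$-AWP) at $p_0$ if it has a unique solution at $p_0$ and, for some $C$,

$$\Delta(p)\le C\,\omega(\|p-p_0\|)\qquad\text{for all } p \text{ near } p_0 .$$

For $\omega(t)=t$ this is the *Lipschitz approximate well-posedness* (LAWP) of [1]. If $\omega(t)=t^\alpha$ for small $t$, we write $t^\alpha$-AWP.

LAWP is the hypothesis under which [1, Theorem 2] gives the exact formula $\partial^F(f\Box g)(p_0)=\partial^Ff(x_0)\cap\partial^Fg(p_0-x_0)$. For $\mathcal P_S$ it holds trivially at points of $S$. We ask in which spaces it can be guaranteed anywhere else.

## 3. Main results

**Theorem 1.** *Suppose that the norm of $X$ is Fréchet differentiable off the origin and $X$ is not isomorphic to a Hilbert space. Then there is a nonempty closed set $S$, with nonempty convex complement, such that $\mathcal P_S$ is LAWP at no point of $X\setminus S$.*

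**Corollary 1.** *For a Banach space $X$ the following are equivalent:*

1. *$X$ is isomorphic to a Hilbert space;*
2. *in some equivalent Fréchet differentiable norm, $\mathcal P_S$ is LAWP on a dense set for every nonempty closed $S$;*
3. *in some equivalent Fréchet differentiable norm, $\mathcal P_S$ is LAWP at some point outside $S$ for every nonempty closed $S\ne X$.*

It follows from Lindenstrauss [7] and Lindenstrauss and Tzafriri [8] that a reflexive space with globally Lipschitz metric projections onto all closed subspaces is isomorphic to a Hilbert space. Theorem 1 asks only for an estimate at a single point, with the point and the constant depending on the set. The closest pointwise result we know is due to Fabian [9]. It characterizes Hilbert spaces by Lipschitz smooth points of convex functions, with hypotheses on both $X$ and $X^*$. The pointwise Lipschitz property of projections onto subspaces was studied by Holmes and Kripke [10]. In Euclidean spaces it holds almost everywhere for every closed set, by Asplund [11].

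**Theorem 2.** *Suppose that the norm of $X$ is Fréchet differentiable off the origin and $X$ is not superreflexive. Then for every modulus $\omega$ there is a nonempty closed set $S$, with nonempty convex complement, such that $\mathcal P_S$ is $\omega$-AWP at no point of $X\setminus S$.*

**Corollary 2.** *For a Banach space $X$ the following are equivalent:*

1. *$X$ is superreflexive;*
2. *for some equivalent Fréchet differentiable norm and some $\alpha\in(0,1]$, $\mathcal P_S$ is $t^\alpha$-AWP on a dense set for every nonempty closed $S$;*
3. *for some equivalent Fréchet differentiable norm and some modulus $\omega$, $\mathcal P_S$ is $\omega$-AWP at some point outside $S$ for every nonempty closed $S\ne X$.*

Thus, within Fréchet differentiable renormings, dense well-posedness corresponds to reflexivity, a Hölder rate to superreflexivity, and a Lipschitz rate to Hilbert spaces.

**Theorem 3.** *Let $X$ be an infinite-dimensional space $L^s$ with its usual norm, $1<s<\infty$, $s\ne2$. Put $\alpha=\min\{s,2\}/\max\{s,2\}$.*

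*(a) For every nonempty closed $S$, the problem $\mathcal P_S$ is $t^\alpha$-AWP on a dense set.*

*(b) For every modulus with $\omega(t)=o(t^\alpha)$ as $t\to0$, there is a nonempty closed set $S$, with nonempty convex complement, such that $\mathcal P_S$ is $\omega$-AWP at no point of $X\setminus S$.*

Part (a) is a variant of the estimates of Björnestål [12] for subspaces and of Ivanov [13] for weakly convex sets. The new statement is (b): one set excludes a better rate at all outside points simultaneously.

**Remark 1.** We do not know whether Fréchet differentiability can be omitted in Theorems 1 and 2. Corollary 1 does not assert that every smooth equivalent norm on a Hilbert space has property 2.

## 4. Unstable points

If $X$ is not reflexive, some unit $u\in X^*$ does not attain its norm (James's theorem). If $X$ is not strictly convex, some unit $u$ attains its norm at two unit vectors. In both cases the half-space $S=\{u\ge1\}$ proves Theorems 1 and 2. So in Sections 4 and 6 we assume that $X$ *is reflexive and strictly convex, with Fréchet differentiable norm*.

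For $u\ne0$ let $z(u)$ be the unit vector with $\langle u,z(u)\rangle=\|u\|$. The following facts are standard [14].

- The dual norm is strictly convex and Gâteaux differentiable, with derivative $z$. The map $z$ is norm-to-weak continuous, and injective on the unit sphere. In particular, $\|z(u)-z(u')\|$ is lower semicontinuous in $(u,u')$.
- If $\|u\|=1$, $a_k\in B_X$ and $\langle u,a_k\rangle\to1$, then $a_k\to z(u)$ weakly.
- If $\|u\|=1$, $v_k\in B_{X^*}$ and $\langle v_k,z(u)\rangle\to1$, then $v_k\to u$ in norm (Šmulyan's criterion).

Let $\mathcal C$ be the class of finite functions $\varphi(p)=\sup_i(\langle u_i,p\rangle-c_i)$ whose *slopes* $u_i$ are unit functionals spanning a finite-dimensional subspace. Such a function is convex and $1$-Lipschitz, and

$$\sup_{\|a\|\le t}\varphi(p+a)=\varphi(p)+t\qquad(p\in X,\ t\ge0).\tag{1}$$

It factors through a finite-dimensional quotient of $X$. Hence it is Fréchet differentiable on a dense set, and each subdifferential is the convex hull of limits of gradients [15, Theorem 25.6]. Its gradients are limits of slopes, so they have norm one. At a differentiability point $q$ put $z_\varphi(q)=z(\nabla\varphi(q))$.

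Fix a modulus $\omega$. A point $p$ is *$n$-unstable* for $\varphi$ if there are $r\in(0,1/n)$ and differentiability points $q,q'\in B_r(p)$ with

$$\|z_\varphi(q)-z_\varphi(q')\|>n\,\omega(r).\tag{2}$$

Consider the following property.

> $(U_\omega)$ For every unit $u\in X^*$, all $\varepsilon,R>0$ and $n\in\mathbb N$, there is $\chi\in\mathcal C$, with slopes within $\varepsilon$ of $u$, for which every point of $RB_X$ is $n$-unstable.

It suffices to verify this for a dense set of $u$ and for small $\varepsilon$.

**Proposition 1.** *If $(U_\omega)$ holds, there is a nonempty closed set $S$, with nonempty convex complement, such that $\mathcal P_S$ is $\omega$-AWP at no point of $X\setminus S$.*

*Proof.* **Step 1.** *Given $\varphi\in\mathcal C$, $\tau>0$ and $n$, there is $\tilde\varphi\in\mathcal C$ with $|\tilde\varphi-\varphi|\le\tau$ on $(n+2)B_X$ for which all points of $nB_X$ are $n$-unstable.*

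By compactness in the quotient, $\varphi$ is within $\tau/2$ on $(n+2)B_X$ of a finite maximum $\max_i(\langle u_i,\cdot\rangle-c_i)$ with distinct unit slopes. Choose $\varepsilon,\kappa>0$ such that:

- $(n+2)\varepsilon\le\tau/2$;
- the balls $V_i=u_i+\varepsilon B_{X^*}$ are disjoint;
- $\|z(v)-z(v')\|\ge\kappa$ for unit $v,v'$ lying in different balls.

Take $m\ge n$ with $n\omega(1/m)<\kappa$. Let $\chi_i$ be given by $(U_\omega)$ for $(u_i,\varepsilon,n,m)$, normalized by $\chi_i(0)=0$. Then $\tilde\varphi=\max_i(\chi_i-c_i)$ is within $\tau$ of $\varphi$ on $(n+2)B_X$.

Let $p\in nB_X$ and let $i$ be active at $p$. Let $r<1/m$ be the radius in the definition of $m$-instability of $p$ for $\chi_i$. If two gradients of $\tilde\varphi$ on $B_r(p)$ lie in different balls $V_j$, then (2) holds for $\tilde\varphi$. Otherwise all subgradients of $\tilde\varphi$ on $B_r(p)$ lie in one ball, which must be $V_i$. No other index is then active in $B_r(p)$. So $\tilde\varphi=\chi_i-c_i$ there, and (2) holds again.

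**Step 2.** *Suppose that all points of $nB_X$ are $n$-unstable for $\varphi\in\mathcal C$. Then there is $\tau>0$ with the following property. Let $S$ be nonempty and closed, with $|d_S+\varphi|\le\tau$ on $(n+2)B_X\setminus S$. Let $p\in nB_X$, $d_S(p)>2/n$, and define $\Delta$ using any point $x_0$. Then for some $r<1/n$ and $q,q'\in B_r(p)$,*

$$\Delta(q)+\Delta(q')\ge(n\,d_S(p)-4)\,\omega(r).\tag{3}$$

The function $\varphi$ is invariant under translations by the common kernel of its slopes, and the image of $nB_X$ in the corresponding quotient is compact. Hence finitely many triples $(r,q,q')$, up to these translations, serve in (2) for all $p\in nB_X$. It is enough to find $\tau$ for one triple.

Put $v=\nabla\varphi(q)$ and $v'=\nabla\varphi(q')$. Choose a unit $e\in X^*$ with $\langle e,z(v)-z(v')\rangle>n\omega(r)$. There is $\beta>0$ such that

$$a,a'\in B_X,\quad\langle v,a\rangle\ge1-\beta,\quad\langle v',a'\rangle\ge1-\beta\quad\Longrightarrow\quad\langle e,a-a'\rangle>n\omega(r).$$

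Choose $\eta\in(0,1/n)$ such that $\varphi(q+\eta a)-\varphi(q)\le\eta\langle v,a\rangle+\eta\beta/4$ for $a\in B_X$, and likewise at $q'$. Put $\tau=\eta\beta/4$.

Let $\{x_k\}$ be a minimizing sequence at $q$, and put $a_k=(x_k-q)/\|x_k-q\|$. Since $d_S(q)>\eta$, we have $0<d_S(q+\eta a_k)\le d_S(q)-\eta+o(1)$. Therefore

$$\varphi(q+\eta a_k)-\varphi(q)\ge\eta-2\tau-o(1),$$

and $\langle v,a_k\rangle\ge1-\beta$ for large $k$. The same holds at $q'$ for a minimizing sequence $\{x'_l\}$ and its directions $a'_l$. Now

$$\|x_k-x'_l\|\ge d_S(p)\|a_k-a'_l\|-4r-o(1)\qquad(k,l\to\infty).$$

Since $r\le\omega(r)$, this gives (3).

**Step 3.** Start with $\varphi_0=\langle u,\cdot\rangle-1$, where $\|u\|=1$, and $\tau_0=1/2$. By Step 1 choose successively $\varphi_n\in\mathcal C$, with all points of $nB_X$ being $n$-unstable, such that

$$|\varphi_n-\varphi_{n-1}|\le\min_{j<n}2^{j-n}\tau_j\quad\text{on }(n+2)B_X.$$

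Here $\tau_n$ is given by Step 2 for $\varphi_n$. The limit $\varphi$ is convex and $1$-Lipschitz, satisfies (1), and has $\varphi(0)<0$. Moreover $|\varphi-\varphi_n|\le\tau_n$ on $(n+2)B_X$.

Put $S=\{\varphi\ge0\}$. By (1), $S$ is nonempty and $d_S=-\varphi$ outside $S$. For each $p\notin S$, inequality (3) holds for all large $n$. This excludes $\omega$-AWP at $p$. ∎

To verify $(U_\omega)$ we use coordinates on the dual sphere. Fix a unit $u$ and put

$$z_0=z(u),\qquad Z=\{\xi\in X^*:\langle\xi,z_0\rangle=0\},\qquad G(\xi)=\|u+\xi\|\ge1\quad(\xi\in Z).$$

By Šmulyan's criterion, $\inf_{\|\xi\|=\varepsilon}G(\xi)>1$ for each $\varepsilon>0$. By convexity there is $\rho\in(0,1]$ such that

$$G(\xi)\ge1+\rho\|\xi\|\qquad\text{whenever }\|\xi\|\ge\varepsilon.\tag{4}$$

Let $\Sigma\subset B_Z$ be a nonempty compact subset of a finite-dimensional subspace, and let $c:\Sigma\to\mathbb R$ be continuous. Put

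$$\chi(p)=\max_{\xi\in\Sigma}\frac{\langle u+\xi,p\rangle-c(\xi)}{G(\xi)}.\tag{5}$$

Call $\xi$ *active* at $p$ if it attains this maximum. We record three properties.

**(A)** We have $\chi\in\mathcal C$, and the slope $(u+\xi)/G(\xi)$ is within $2\|\xi\|$ of $u$. By adding a constant to $c$ we can prescribe $\chi(0)$.

**(B)** The active points at $p$ are the maximizers of $\langle\xi,p\rangle-\chi(p)G(\xi)-c(\xi)$. If $\xi$ is the only one, then $\chi$ is differentiable at $p$ and $z_\chi(p)=z(u+\xi)$. If there are several, then the gradients of $\chi$ have two distinct limits at $p$, so $p$ is $n$-unstable for every $n$.

**(C)** For all $p,a\in X$ there is $t$ with $|t|\le2\|a\|$ and $\chi(p+a+tz_0)=\chi(p)$. Indeed, every slope takes the value $1/G(\xi)\ge1/2$ at $z_0$.

## 5. A finite-dimensional problem

In this section $W$ is a normed space of dimension $N\ge3$, and $d(W)$ is its Banach–Mazur distance to Euclidean space. The function $G:W\to\mathbb R$ is strictly convex, continuously differentiable and $1$-Lipschitz. It satisfies $G(0)=1$ and (4). The map $\nabla G$ is then a homeomorphism onto an open subset of $W^*$. We write $|E|$ for Lebesgue measure.

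**Proposition 2.** *Let $L\ge6/\rho$ and $d(W)>6L+1$. There are a nonempty compact set $\Sigma\subset3\varepsilon B_W$ and a continuous function $\theta:\Sigma\to\mathbb R$ with the following property. Let $\mu\in[1,3]$ and $\|y\|\le\rho/2$, and suppose that*

$$\Phi_y=\langle\cdot,y\rangle-\mu G-\theta$$

*has a unique maximizer $\xi$ on $\Sigma$. Then there is a unit $h\in W^*$ such that, for all small $s>0$, every maximizer $\xi'$ of $\Phi_{y+sh}$ satisfies*

$$\|\nabla G(\xi')-\nabla G(\xi)\|\ge Ls .$$

The difficulty is that $G$ need not have a nondegenerate second derivative anywhere. We use the quantities

$$M_\xi(w)=\int_0^1\big(\nabla G(\xi+tw)-\nabla G(\xi)\big)\,dt,$$

$$D_\xi(w)=\langle w,M_\xi(w)\rangle=G(\xi+w)-G(\xi)-\langle w,\nabla G(\xi)\rangle .$$

For $C>0$ let $A$ be the closed set of those $\xi$ for which

$$\|w\|\,\|M_\xi(w)\|\le C\,D_\xi(w)\qquad\text{for all }w\in W.\tag{6}$$

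This is an integrated, one-point form of $\delta$-monotonicity. For gradients in Euclidean space, the connection of $\delta$-monotonicity with round sections is due to Kovalev and Maldonado [17].

The proof has three parts. Lemma 1 shows that $\nabla G(A)$ is null when $W$ is far from Euclidean. Lemma 2 moves all maximizers away from $A$. Near each point outside $A$ we then place a segment along which $\nabla G$ changes quickly as $y$ varies.

**Lemma 1.** *If $|\nabla G(A)|>0$, then $d(W)\le2C+1$.*

*Proof.* Call a function $F$ *$K$-round* if $F(w)\le F(w')$ whenever $K\|w\|\le\|w'\|$.

**Step 1: roundness.** Let $\xi\in A$ and put $\sigma(w)=\int_0^1D_\xi(tw)\,dt/t$. Then

$$\nabla\sigma=M_\xi,\qquad\sigma(w)\le D_\xi(w)\le\sigma(3w).$$

There is $\ell=\ell(C,W)$ such that any two unit vectors are joined by a Lipschitz curve $\gamma$ on the unit sphere, defined on $[0,\ell]$, with $\|\gamma'\|\le1/C$. By (6), the function $t\mapsto\sigma(c\exp(t)\gamma(t))$ is nondecreasing for each $c>0$. Also $\sigma$ is nondecreasing along rays. Hence $D_\xi$ is $K$-round with $K=3\exp\ell$.

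The conjugate of a $K$-round function $F$ is $K$-round. Indeed, let $K\|h\|\le\|h'\|$. Given $w$, choose $w'$ of norm $\|w\|/K$ with $\langle w',h'\rangle=\|w'\|\|h'\|$. Then $\langle w,h\rangle-F(w)\le\langle w',h'\rangle-F(w')$.

Let $g=G^*$. On $\nabla G(W)$ it is continuously differentiable, with $\nabla g=(\nabla G)^{-1}$. For $y=\nabla G(\xi)$ the conjugate of $D_\xi$ is

$$E_y(h)=g(y+h)-g(y)-\langle\nabla g(y),h\rangle .$$

Thus $E_y$ is $K$-round for every $y\in Y:=\nabla G(A)$.

**Step 2: doubling.** Let $y_0=\nabla G(\xi_0)\in Y$ be a Lebesgue density point of $Y$. For small $r>0$ put

$$m(r)=\max_{\|y-y_0\|\le r}\|\nabla g(y)-\nabla g(y_0)\|>0 .$$

Let $y\in Y$ and $r/2\le\|y-y_0\|\le r$. Then $E_y(y_0-y)\le rm(r)$. By roundness, $0\le E_y\le rm(r)$ on the ball of radius $r/(2K)$. By convexity, $\|\nabla E_y\|\le4Km(r)$ on the ball of radius $r/(4K)$.

For small $r$, density implies that each point whose distance from $y_0$ is between $r$ and $(1+\frac1{8K})r$ lies within $r/(4K)$ of such a point $y$. Therefore

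$$m\big((1+\tfrac1{8K})r\big)\le(4K+1)\,m(r).$$

In particular, $\limsup_{r\to0}m(\lambda r)/m(r)<\infty$ for every $\lambda>1$.

**Step 3: rescaling.** Take $r_k\to0$ and put $m_k=m(r_k)$. The functions

$$g_k(h)=\frac{E_{y_0}(r_kh)}{r_km_k},\qquad G_k(\xi)=\frac{D_{\xi_0}(m_k\xi)}{r_km_k}$$

are conjugate to each other. The function $G_k$ satisfies (6) at the points of $A_k=(A-\xi_0)/m_k$, and $\nabla G_k(A_k)=(Y-y_0)/r_k$.

By Step 2, a subsequence of $g_k$ converges locally uniformly to a finite convex function $g_\infty\ge0$ with $g_\infty(0)=0$. The maximum of $\|\nabla g_k\|$ on the unit ball is $1$, so $\sup_{\|h\|\le2}g_\infty(h)\ge1$. Being $K$-round and nonzero, $g_\infty$ is coercive.

By density, every $h$ is a limit of points $h_k\in\nabla G_k(A_k)$. If $g_\infty$ is differentiable at $h$, then $\nabla g_k(h_k)\to\nabla g_\infty(h)$ by [15, Theorem 24.5]. Consequently the function

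$$h'\mapsto g_\infty(h+h')-g_\infty(h)-\langle\xi,h'\rangle\tag{7}$$

is $K$-round for $\xi=\nabla g_\infty(h)$. Passing to the limit, it is $K$-round for any $h$ and any limit $\xi$ of gradients at points tending to $h$.

We claim that $g_\infty$ is differentiable everywhere. Fix $h$ and choose an extreme point $\xi$ of $\partial g_\infty(h)$. It is a limit of gradients. Suppose that there is another subgradient $\xi'$. Then (7) is at least $\langle\xi'-\xi,h'\rangle$, and roundness makes it at least $\|\xi'-\xi\|\,\|h'\|/K$ for all $h'$. So $\xi$ is interior to $\partial g_\infty(h)$, a contradiction.

Let $G_\infty=g_\infty^*$ and $U=\operatorname{int}\operatorname{dom}G_\infty$. Coercivity gives $0\in U$, and $G_\infty$ is strictly convex on $U$ [15, Theorem 26.3]. Conjugation preserves epi-convergence of convex functions, so $G_k\to G_\infty$ locally uniformly on $U$ [16, Theorems 11.34 and 7.17]. Each $\xi\in U$ is a gradient of $g_\infty$, and hence a limit of points $\xi_k\in A_k$.

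**Step 4: averaging.** Choose $\delta>0$ with $3\delta B_W\subset U$, and fix $w$ with $\|w\|\le\delta$. For almost every $\xi\in2\delta B_W$, the function $G_\infty$ is differentiable at $\xi$ and at $\xi+tw$ for almost every $t\in[0,1]$. At such $\xi$ we pass to the limit from $\xi_k$ by dominated convergence. This gives the inequality in (6) for $G_\infty$ and this $w$.

Both $M_\xi(w)$ and $D_\xi(w)$ are linear in the function. Hence the inequality holds for a mollification $H$ of $G_\infty$, for all $\xi,w\in\delta B_W$. Since $H$ is strictly convex there, it has a nonzero Hessian $Q$ at some such $\xi$. Replacing $w$ by $tw$ and letting $t\to0$, we obtain

$$\|w\|\,\|Qw\|\le C\langle w,Qw\rangle\qquad(w\in W).$$

The operator $Q$ is injective: otherwise add large elements of its kernel to a vector $w$ with $Qw\ne0$. Let $a$ and $b$ be the minimum and maximum of $\|w\|$ on the ellipsoid $\langle w,Qw\rangle=1$, attained at $w_1$ and $w_2$. We may assume $c=\langle w_1,Qw_2\rangle\ge0$. For $w=w_1+w_2$,

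$$\|w\|\ge b-a,\qquad\|Qw\|\ge(1+c)/a,\qquad\langle w,Qw\rangle=2(1+c).$$

Thus $d(W)\le b/a\le2C+1$. ∎

The next lemma is a contact-set argument of Alexandrov–Bakelman–Pucci type. Proximal maps of convex functions serve a related purpose in Gáspár's solution of Laczkovich's problem [18].

For a finite convex function $f$, its Monge–Ampère measure is $\operatorname{MA}_f(E)=|\partial f(E)|$. We use two known results.

- $\operatorname{MA}_{f_1+f_2}\ge\operatorname{MA}_{f_1}+\operatorname{MA}_{f_2}$ [20, Chapter 2].
- An absolutely continuous probability measure on $\mathbb R^N$ can be mapped to any probability measure by the gradient of a convex function (the Brenier–McCann theorem [19]).

**Lemma 2.** *Let $A_0\subset W$ be compact and $|\nabla G(A_0)|=0$. There is a convex $(\rho/4)$-Lipschitz function $\psi$ on $W$ such that no point of $A_0$ maximizes $\langle\cdot,y\rangle-\mu G+\psi$ over $W$, for any $y\in W^*$ and $\mu\in[1,3]$.*

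*Proof.* Put $P=(\rho/4)B_{W^*}$. Choose a nonempty bounded open set $O\supset A_0$ with $4^N|\nabla G(O)|<|P|$. Define a probability measure on $O$ by

$$\nu(E)=|\nabla G(E)|/|\nabla G(O)|.$$

Let $k$ be a convex function whose gradient maps normalized Lebesgue measure on $P$ to $\nu$. Since $O$ is bounded, $k$ is Lipschitz in the interior of $P$. Extend it to $P$ by continuity and by $+\infty$ outside $P$. Then $\psi=k^*$ is $(\rho/4)$-Lipschitz, and

$$\operatorname{MA}_\psi(E)\ge|P|\,\nu(E)\qquad\text{for Borel }E\subset O.$$

The function $f=4G-\psi$ is bounded below by (4). Let $\Gamma$ be its convex envelope and let $E=\{\xi\in O:\Gamma(\xi)=f(\xi)\}$. We have $\psi+\Gamma\le4G$, with equality on $E$. Hence $\partial(\psi+\Gamma)(E)\subset4\nabla G(E)$, and

$$\frac{|P|}{|\nabla G(O)|}\,|\nabla G(E)|+\operatorname{MA}_\Gamma(E)\le4^N|\nabla G(E)| .$$

It follows that $|\nabla G(E)|=0$ and $|\partial\Gamma(E)|=0$.

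Suppose that $\xi\in A_0$ is a maximizer for $(y,\mu)$. Put $y_1=y+(4-\mu)\nabla G(\xi)$. Then for all $w$,

$$\langle\xi+w,y_1\rangle-f(\xi+w)\le\langle\xi,y_1\rangle-f(\xi)-(4-\mu)D_\xi(w).$$

The convex function $D_\xi$ is positive off the origin, so it grows at least linearly at infinity. Therefore, for every $y'$ near $y_1$, the function $\langle\cdot,y'\rangle-f$ attains its maximum at a point $\xi'\in O$. Then $\xi'\in E$ and $y'\in\partial\Gamma(\xi')$. Thus $\partial\Gamma(E)$ has interior points, a contradiction. ∎

*Proof of Proposition 2.* Take $C=3L$ in (6). By Lemma 1, $|\nabla G(A)|=0$. Apply Lemma 2 to $A_0=A\cap\varepsilon B_W$.

**Step 1: a compact set disjoint from $A$.** For $\mu\in[1,3]$ and $\|y\|\le\rho/2$, the function

$$\Psi=\langle\cdot,y\rangle-\mu G+\psi$$

attains its maximum on $W$, by (4). Let $T$ be the closed set of all these maximizers, for all such $(y,\mu)$. If $\eta$ maximizes $\Psi$ and $x\in\partial\psi(\eta)$, then $\eta$ also maximizes $\langle\cdot,y+x\rangle-\mu G$. Hence

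$$y+x=\mu\nabla G(\eta).\tag{8}$$

So $\|\nabla G(\eta)\|\le3\rho/4$. Since $G(\eta)\le1+\langle\eta,\nabla G(\eta)\rangle$, inequality (4) gives $\|\eta\|<\varepsilon$. Thus $T$ is compact and disjoint from $A$.

For $\xi\in T$ and $\|w\|\ge2\varepsilon$ we have

$$D_\xi(w)\ge G(\xi+w)-1-\langle\xi+w,\nabla G(\xi)\rangle\ge\tfrac\rho4\|\xi+w\|\ge\tfrac\rho8\|w\| .$$

Since $\|M_\xi(w)\|\le2$ and $C\ge16/\rho$, such a vector $w$ satisfies the inequality in (6). Consequently, for each $\xi\in T$ there are $w$ with $0<\|w\|<2\varepsilon$ and a unit $e\in W$ such that

$$\|w\|\,\langle e,M_\xi(w)\rangle>3L\,D_\xi(w).\tag{9}$$

**Step 2: weighted segments.** For these data put

$$b(t)=\frac{\|w\|}{L}\langle e,\nabla G(\xi+tw)\rangle,\qquad H(t)=\int_0^tb(t')\,dt'-3G(\xi+tw).$$

Inequality (9) says that $H(1)-H(0)>H'(0)$. So for some $\beta\in(0,1)$, the value $H(0)$ lies strictly below the chord of $H$ over $[-\beta,1]$. Define $\vartheta$ on the segment $\{\xi+tw:-\beta\le t\le1\}$ as $H$ minus this chord. It vanishes at both endpoints, and $\vartheta(\xi)<0$.

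The inequality $3D_\eta(\xi-\eta)<-\vartheta(\xi)$ holds for $\eta$ near $\xi$. By compactness there are finitely many such segments $\Sigma_j$, with base points $\xi_j$ and weights $\vartheta_j$, such that

$$\max_j\big(-\vartheta_j(\xi_j)-3D_\eta(\xi_j-\eta)\big)>0\qquad\text{for all }\eta\in T.\tag{10}$$

Condition (10) survives small changes of the base points, when $w,e,\beta$ are kept fixed and the weights are redefined by the same formulas. Since $N\ge3$, we can therefore make the segments pairwise disjoint. They remain in $3\varepsilon B_W$. Put $\Sigma=\bigcup_j\Sigma_j$, and $\theta=\vartheta_j-\psi$ on $\Sigma_j$. Thus $\Phi_y=\Psi-\vartheta_j$ on $\Sigma_j$.

**Step 3: no endpoint is a maximizer.** Let $\eta\in T$ maximize $\Psi$ over $W$, and choose $j$ by (10). By (8) and the convexity of $\psi$,

$$\Phi_y(\xi_j)\ge\Psi(\eta)-\mu D_\eta(\xi_j-\eta)-\vartheta_j(\xi_j)>\max_W\Psi .$$

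At every endpoint $\Phi_y=\Psi$, which proves the claim.

**Step 4: the estimate.** Let the unique maximizer of $\Phi_y$ be $\xi_j+t_0w$. It lies in the relative interior of $\Sigma_j$. Choose a unit $h$ with $\langle w,h\rangle=\|w\|$. For small $s>0$, every maximizer of $\Phi_{y+sh}$ is a point $\xi_j+t_1w$ in the relative interior of the same segment. Adding the two maximality inequalities gives $t_1\ge t_0$.

On this segment,

$$\Phi_y(\xi_j+tw)=t\langle w,y\rangle-\int_0^tb(t')\,dt'+c(t)+\text{const}.$$

Here $c(t)$ is $(3-\mu)G(\xi_j+tw)+\psi(\xi_j+tw)$ plus an affine function independent of $y$, so $c$ is convex. At an interior maximizer, comparison of one-sided derivatives shows that $c$ is differentiable. Therefore

$$\langle w,y\rangle=b(t_0)-c'(t_0),\qquad\langle w,y+sh\rangle=b(t_1)-c'(t_1).$$

Since $c'(t_1)\ge c'(t_0)$, we obtain

$$s\|w\|\le b(t_1)-b(t_0)\le\frac{\|w\|}{L}\,\|\nabla G(\xi_j+t_1w)-\nabla G(\xi_j+t_0w)\| .\qquad∎$$

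## 6. Proofs of Theorems 1 and 2

In both proofs we verify $(U_\omega)$ and apply Proposition 1. Fix a unit $u$, $\varepsilon\in(0,1/3)$, $R>0$ and $n$. Let $z_0,Z,G,\rho$ be as in Section 4. The slopes we construct will be within $6\varepsilon$ of $u$.

*Proof of Theorem 1.* Here $\omega(t)=t$. Put $\Lambda=2R/\rho$ and $L=\max\{6/\rho,\,8n\Lambda\}$.

A Banach space whose finite-dimensional subspaces have bounded distances to Euclidean spaces is isomorphic to a Hilbert space [21]. The hyperplane $Z$ of $X^*$ is not isomorphic to a Hilbert space. So it has a finite-dimensional subspace $W$ with $d(W)>6L+1$, and necessarily $\dim W\ge3$. The restriction of $G$ to $W$ satisfies the assumptions of Section 5, with $\nabla G(\xi)=z(u+\xi)|_W$.

Take $\Sigma$ and $\theta$ from Proposition 2. Define $\chi$ by (5) with $c=\Lambda\theta+\text{const}$ and $\chi(0)=2\Lambda$. For $p\in RB_X$ put

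$$y=p|_W/\Lambda,\qquad\mu=\chi(p)/\Lambda .$$

Then $\|y\|\le\rho/2$ and $\mu\in[1,3]$. By (B), the active points at $p$ are the maximizers of $\Phi_y$. If there are several, then $p$ is $n$-unstable.

Suppose that there is only one, $\xi$. Then $\chi$ is differentiable at $p$. Let $h$ be given by Proposition 2, and extend it to a unit vector $\hat h\in X=X^{**}$. For small $s>0$, property (C) gives a point $p'=p+\Lambda s\hat h+tz_0$ with

$$\chi(p')=\chi(p),\qquad\|p'-p\|\le3\Lambda s.$$

Since $z_0$ vanishes on $W$, the active points at $p'$ are the maximizers of $\Phi_{y+sh}$.

Put $r=4\Lambda s$ and take a differentiability point $q'\in B_r(p)$ sufficiently close to $p'$. Its active point $\xi''$ is close to an active point at $p'$. Hence

$$\|z_\chi(q')-z_\chi(p)\|\ge\|\nabla G(\xi'')-\nabla G(\xi)\|>Ls/2\ge nr .$$

For small $s$ we have $r<1/n$, so $p$ is $n$-unstable. ∎

*Proof of Theorem 2.* The space $Z$ is not superreflexive. Therefore it has no bump function with uniformly continuous derivative [14, Section V.3]. Fix a unit $w\in Z$ and put

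$$\ell=\rho\varepsilon/4,\qquad\bar G(\zeta)=\frac1\ell\int_0^\ell G(\zeta+tw)\,dt .$$

We have $\bar G(0)\le1+\ell$, and $\bar G(\zeta)\ge1+3\ell$ for $\|\zeta\|\ge\varepsilon$. If the Gâteaux derivative of $\bar G$ were uniformly continuous on $\varepsilon B_Z$, composition with a smooth real function would give such a bump.

So there is $\kappa>0$ with the following property. For every $\tau>0$ there are $\zeta,\zeta'\in\varepsilon B_Z$ with $\|\zeta-\zeta'\|\le\tau$ for which the mean of $\|z(u+\zeta+tw)-z(u+\zeta'+tw)\|$ over $[0,\ell]$ is at least $4\kappa$. The set $T$ of those $t$ where this norm is at least $2\kappa$ then has measure at least $\kappa\ell$.

Choose $h>0$ with $5h<1/n$ and $n\omega(5h)<\kappa$. Put $\gamma=h/(8(R+1))$, and take integers $M>4R/h+4$ and $J\ge2/\gamma$. Put

$$\delta=\kappa\ell/(2JM),\qquad\tau=\gamma\delta/2,$$

and take the corresponding $\zeta,\zeta',T$.

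The derivative of $t\mapsto G(\zeta+tw)$ is continuous and nondecreasing, with values in $[-1,1]$. Split $[0,\ell]$ into at most $J$ intervals on each of which it varies by at most $\gamma$. One of them meets $T$ in measure at least $\kappa\ell/J$. It therefore contains points $t_1<\dots<t_M$ of $T$ with $\delta_i:=t_i-t_{i-1}\ge\delta$.

Choose successively $\xi_i\in\{\zeta+t_iw,\ \zeta'+t_iw\}$ so that

$$\|z(u+\xi_i)-z(u+\xi_{i-1})\|\ge\kappa .$$

Let $a\in[-1,1]$ be the value of the above derivative at $t_1$. Then

$$\Big\|\frac{\xi_i-\xi_{i-1}}{\delta_i}-w\Big\|\le\gamma,\qquad\Big|\frac{G(\xi_i)-G(\xi_{i-1})}{\delta_i}-a\Big|\le2\gamma .$$

Put $\lambda_i=(i-M/2)h$. Define $\chi$ by (5) on $\Sigma=\{\xi_1,\dots,\xi_M\}$, with $c(\xi_i)-c(\xi_{i-1})=\delta_i\lambda_i$ and $\chi(0)=0$. Write

$$\lambda(q)=\langle w,q\rangle-a\chi(q),\qquad f_i(q)=\langle\xi_i,q\rangle-\chi(q)G(\xi_i)-c(\xi_i).$$

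For $\|q\|\le R+1$ we have

$$\Big|\frac{f_i(q)-f_{i-1}(q)}{\delta_i}-(\lambda(q)-\lambda_i)\Big|\le3\gamma(R+1)<h/2 .$$

By (B), if $\lambda(q)=\lambda_i+h/2$, then $\xi_i$ is the only active point at $q$.

Let $\|p\|\le R$. Then $|\lambda(p)|\le2R$, so $\lambda_i\le\lambda(p)<\lambda_{i+1}$ for some $2\le i<M$. Apply (C) to multiples of $z(w)$. This gives $q,q'\in B_{5h}(p)$ with $\lambda(q)=\lambda_i-h/2$ and $\lambda(q')=\lambda_i+h/2$. Both are differentiability points, and

$$\|z_\chi(q)-z_\chi(q')\|\ge\kappa>n\omega(5h).$$

Thus $p$ is $n$-unstable. ∎

## 7. Hölder estimates

**Lemma 3.** *Let $1\le a\le2\le b$. Suppose that the modulus of convexity of $X$ satisfies $\delta_X(t)\ge ct^b$ with $c>0$, and that $\|x+h\|+\|x-h\|\le2+C\|h\|^a$ for all unit $x$ and all $h$. Then $\mathcal P_S$ is $t^{a/b}$-AWP on a dense set, for every nonempty closed $S$.*

*Proof.* At points of $S$ we have $\Delta(p)\le2\|p-p_0\|$. By Stechkin's theorem [3], the points $p_1\notin S$ having a nearest point $x_0$ are dense in $X\setminus S$. So it suffices to treat points $p_0$ of the open segment between $x_0$ and $p_1$.

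Normalize so that $x_0=0$, $\|p_1\|=1$ and $p_0=\lambda p_1$, where $0<\lambda<1$. Let $\{x_k\}$ be a minimizing sequence at $p=p_0+h$, with $h$ small. Put

$$v_k=p-x_k,\qquad v=(1-\lambda)p_1-h .$$

Then $\|v_k+v\|\ge1$ and $\lim\|v_k\|=d_S(p)\le\|\lambda p_1+h\|$. Expand the norm at $\lambda p_1$ and at $(1-\lambda)p_1$ using a norming functional of $p_1$. The linear terms cancel, and

$$\|v_k\|+\|v\|-\|v_k+v\|\le O(\|h\|^a)+o(1).$$

The left side is at least

$$2\min\{\|v_k\|,\|v\|\}\ \delta_X\Big(\Big\|\frac{v_k}{\|v_k\|}-\frac v{\|v\|}\Big\|\Big).$$

Also $|d_S(p)-\lambda|\le\|h\|$ and $v/\|v\|=p_1+O(\|h\|)$. Hence $\limsup\|x_k\|=O(\|h\|^{a/b})$. For $h=0$ the same argument gives uniqueness of the solution. ∎

*Proof of Corollary 1.* Lemma 3 with $a=b=2$ gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is clear, and $3\Rightarrow1$ is Theorem 1. ∎

*Proof of Corollary 2.* Again $2\Rightarrow3$ is clear, and $3\Rightarrow1$ is Theorem 2. For $1\Rightarrow2$, by Lemma 3 with $a=1$, we need an equivalent Fréchet differentiable norm with modulus of convexity of power type. It is obtained by the usual averaging argument, which we recall.

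By the Enflo–Pisier theorem [14, Chapter IV], $X$ has an equivalent norm $\|\cdot\|_0$ with modulus of convexity of power type $b$, and $X^*$ has an equivalent uniformly convex norm $\mathcal N$. For every equivalent norm $\|\cdot\|_1$ on $X$ and every $\eta>0$, the norm $(\|\cdot\|_1^b+\eta\|\cdot\|_0^b)^{1/b}$ also has modulus of convexity of power type $b$. By duality, $\mathcal N$ is a uniform limit on bounded sets of norms $\mathcal N_k$ with modulus of smoothness of power type $b/(b-1)$.

For sufficiently small $c_k>0$, the norm $\sum c_k\mathcal N_k$ has the same power type of smoothness. It is uniformly convex, because asymptotic equality in its triangle inequality implies the same for every $\mathcal N_k$, and hence for $\mathcal N$. Its predual norm has the required properties. ∎

*Proof of Theorem 3.* Part (a) is Lemma 3 with $a=\min\{s,2\}$ and $b=\max\{s,2\}$. For (b) we verify $(U_\omega)$. Fix $\varepsilon,R,n$.

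**Step 1: coordinates.** Consider the unit vectors $z_0=c_1f_1+c_2f_2$, where $c_1,c_2>0$ and $f_1,f_2,\dots$ is an infinite sequence of disjointly supported unit functions. They are dense in the unit sphere. Indeed, take any disjoint sequence, delete the given function on the supports of its distant terms, add a small multiple of one of these terms, and normalize. So it suffices to consider the norming functionals $u$ of such vectors $z_0$.

Let $f_k^*$ be the norming functional of $f_k$ and let $s'=s/(s-1)$. For $m$ in the Euclidean unit sphere of $\mathbb R^N$ put

$$a(m)=\sum_{k\le N}\operatorname{sgn}(m_k)|m_k|^{2/s}f_k,\qquad v(m)=\sum_{k\le N}\operatorname{sgn}(m_k)|m_k|^{2/s'}f_k^* .$$

These have norm one, and $z(v(m))=a(m)$. We have $u=v(m^0)$ for $m^0=(c_1^{s/2},c_2^{s/2},0,\dots,0)$. The Mazur maps $a$ and $v$ are uniform homeomorphisms onto their images, with moduli independent of $N$ [22, Theorem 9.1]. Moreover,

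$$1-\langle v(m'),a(m)\rangle\asymp\|m-m'\|_2^2,\tag{11}$$

with constants depending only on $s$. To see this, write the left side as the sum over $k$ of

$$\frac{m_k^2}{s}+\frac{(m'_k)^2}{s'}-\operatorname{sgn}(m_km'_k)\,|m_k|^{2/s}|m'_k|^{2/s'}.$$

This expression is $2$-homogeneous and positive off the diagonal. It vanishes to exactly second order at the nonzero points of the diagonal.

Let $\pi x=\sum_{k\le N}\langle f_k^*,x\rangle f_k$, a projection of norm one. Choose $\gamma>0$ so that $\|m-m^0\|_2\le3\gamma$ implies $m_1,m_2\ge\gamma$ and $\|v(m)-u\|\le\varepsilon$. Choose $\Lambda>R$ so that for every $p\in RB_X$,

$$\pi(\Lambda z_0+p)=\lambda\,a(m),\qquad0<\lambda\le2\Lambda,\qquad\|m-m^0\|_2\le\gamma.\tag{12}$$

Both choices are independent of $N$.

**Step 2: the function.** Let $h,t>0$ be small and let $N>2+t^{-2}$. Constants below do not depend on $h,t,N$. Define subsets of the Euclidean sphere by

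$$A_\pm=\{m:\ \text{for some }k\ge3,\ \ m_k=\pm t\ \text{ and }\ |m_l|\ge2t\ \text{ for }3\le l<k\}.$$

Let $m\in A_+$ and $m'\in A_-$. In some coordinate, either their values are $t$ and $-t$, or one has modulus $t$ and the other has modulus at least $2t$. Thus

$$\|m-m'\|_2\ge t,\qquad\|a(m)-a(m')\|\ge ct^{2/s}.$$

Let $\Sigma$ consist of the unit vectors $m$ with $\|m-m^0\|_2\le3\gamma$ such that $m_1=jh$ for an integer $j$, with $m\in A_+$ if $j$ is even and $m\in A_-$ if $j$ is odd. Put

$$\chi(p)=\max_{m\in\Sigma}\langle v(m),\Lambda z_0+p\rangle .$$

If $m,m'\in\Sigma$ have indices $j$ of opposite parity, then

$$\|a(m)-a(m')\|\ge c\max\{h,t^{2/s}\}.\tag{13}$$

Two moves are available at any unit $m$ within $2\gamma$ of $m^0$. In each we adjust $m_2$ to stay on the sphere.

1. Change $m_1$ by at most $2h$. Both $m$ and $a(m)$ change by at most $Ch$, and membership in $A_\pm$ is unaffected.
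2. Take the first $k\ge3$ with $|m_k|<2t$, which exists by the choice of $N$, and replace $m_k$ by $\pm t$. The result lies in $A_\pm$. The point $m$ changes by at most $Ct$, the vector $a(m)$ changes by at most $Ct^{2/s}$, and $m_1$ is unaffected.

In particular $\Sigma\ne\emptyset$. For such $m$ we have $\operatorname{dist}(m,\Sigma)\le Ct$ if $m_1\in h\mathbb Z$, and $\operatorname{dist}(m,\Sigma)\le Ch$ if $m\in A_+\cup A_-$.

**Step 3: instability.** Let $p,\lambda,m$ be as in (12), and let $\tilde m$ be obtained from $m$ by one move. Put $q=p+\lambda(a(\tilde m)-a(m))$. Then $\pi(\Lambda z_0+q)=\lambda a(\tilde m)$. By (11), every maximizer defining $\chi(q)$ lies within $C_0\operatorname{dist}(\tilde m,\Sigma)$ of $\tilde m$. Fix $K>C_0C$.

If $s>2$, take $h=Kt$. Use move 1 to make $\tilde m_1$ equal to each of two consecutive multiples of $h$. Since $C_0Ct<h$, all maximizers at $q$ have first coordinate $\tilde m_1$. We obtain two points within $O(t)$ of $p$ whose maximizers have opposite parities.

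If $s<2$, take $t=Kh$. Use move 2 with each sign. Since $C_0Ch<t$, all maximizers at $q$ lie in the same set $A_\pm$ as $\tilde m$. We obtain two points within $O(t^{2/s})$ of $p$ whose maximizers have opposite parities.

The parity of the maximizers persists at nearby points. So we may replace both points by differentiability points $q,q'$. They lie in $B_r(p)$, where $r=C't$ if $s>2$ and $r=C't^{2/s}$ if $s<2$. In both cases (13) gives

$$\|z_\chi(q)-z_\chi(q')\|\ge c'r^\alpha .$$

Since $\omega(r)=o(r^\alpha)$, for small $t$ every $p\in RB_X$ is $n$-unstable. Proposition 1 completes the proof. ∎
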